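# A Short Complexity Proof for Potential Reduction in Harmonically Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the iteration bounds of Sturm and Zhang for their two potential reduction algorithms. The setting is theirs: the objective and the $m$ constraint functions are $k$-harmonically convex on a bounded feasible set, and a strictly feasible point is given. One algorithm needs the optimal value; the other needs $k$ and a lower bound on the optimal value. The proof uses two estimates, one for each side of a Taylor inequality, and never differentiates the potential function twice. For the algorithm that needs the optimal value, it also lowers the factor $k^2$ in the iteration bound to $\max(k,k^2/\sqrt m)$.

**Key Words:** Convex programming, harmonic convexity, potential reduction methods, iteration bounds.

## 1 Introduction

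The subject of this paper is the complexity of potential reduction for the problem

$$\text{(CP)}\qquad \min\{f(x)\mid g_i(x)\le 0,\ i=1,\dots,m,\ x\in\mathcal R^n\},$$

in which $m\ge1$ and all functions are convex and twice continuously differentiable.

Potential functions entered linear programming with Karmarkar (Ref. 1) in 1984. Iri and Imai (Ref. 2) applied Newton's method to a multiplicative form of the potential, and Iri (Ref. 3) proved that their method is polynomial. Zhang (Ref. 4) extended that analysis to (CP) under harmonic convexity. This condition, used earlier by Mehrotra and Sun (Ref. 5), says that each Hessian varies by at most a factor $k$ over the feasible set.

Sturm and Zhang (Ref. 6) then proposed two scaling potential reduction algorithms for harmonically convex programs whose feasible set is bounded and contains a strictly feasible point $x^0$. Their main results, Theorems 4.1 and 4.2 of Ref. 6, bound the number of iterations needed to reach accuracy $\epsilon$. The bound is

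$$\mathcal O\big((\phi(x^0,z^*)+m\log(N/\epsilon))\,k^2\big)$$

when the optimal value $z^*$ is given, and

$$\mathcal O\big((\phi(x^0,z^0)+(m+k)\log(1/\epsilon)+m\log N)\,k\big)$$

when $k$ and a lower bound $z^0\le z^*$ are given. Here $\phi$ is the potential function and $N$ is the largest slack of a constraint on the feasible set.

Their proof is the only one of these results known to us. Much of it goes into bounding the Hessian of $\phi$ along the search ray. That requires control of the slacks, the constraint gradients and the objective gap at every point of the step. In particular, a separate lemma is needed to show that the objective does not improve too quickly.

We prove both results, for the same algorithms and under the same assumptions, without estimating this Hessian. We apply $\log y\le y-1$ to the ratios by which the objective gap and the slacks actually change. A fast improvement of the objective is then harmless, and no gradient at a second point occurs. A single further inequality serves both algorithms, where Ref. 6 has one for each.

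Several ingredients are borrowed. Linearizing the logarithm of the objective gap has been standard since Ref. 1, and Ye (Ref. 7) combines it with a quadratic upper bound to treat smooth convex objectives on a simplex. Karimireddy, Stich and Jaggi (Ref. 8) base their analysis of Newton's method on the Taylor inequality (1) below, under a variant of harmonic convexity that they call Hessian stability. The test direction $x^*-x$ and the quantities $w_i$ in Lemma 3.2 are taken from Ref. 6, which refers to Refs. 3-4 for this kind of argument. What we add is the direct treatment of the nonlinear slacks in Lemma 3.1 and the comparison of coefficients that ends Lemma 3.2.

Section 2 fixes the assumptions and the notation. Section 3 proves the two estimates, and Section 4 deduces the iteration bounds. Section 5 compares the argument with the original one.

## 2 Preliminaries

Write $g_0:=f$ and

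$$\mathcal F:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\},\qquad \mathcal F^0:=\{x\mid g_i(x)<0,\ i=1,\dots,m\}.$$

The following assumptions of Ref. 6 are in force throughout.

**Assumption 2.1.** $\mathcal F^0$ is nonempty and $\mathcal F$ is bounded.

**Assumption 2.2. Harmonic Convexity.** There is a constant $k\ge1$ such that $\nabla^2g_i(x)\preceq k\nabla^2g_i(y)$ for all $x,y\in\mathcal F$ and $i=0,\dots,m$.

Since $\mathcal F$ is compact, (CP) has an optimal solution $x^*$. We put $z^*:=f(x^*)$ and call $x\in\mathcal F$ *$\epsilon$-optimal* if $f(x)\le z^*+\epsilon$.

If $x$ and $x+v$ lie in $\mathcal F$, then so does the segment between them. Taylor's formula and Assumption 2.2 therefore give, for $i=0,\dots,m$,

$$\frac1{2k}\,v^{\mathrm T}\nabla^2g_i(x)v\ \le\ g_i(x+v)-g_i(x)-\nabla g_i(x)^{\mathrm T}v\ \le\ \frac k2\,v^{\mathrm T}\nabla^2g_i(x)v. \tag{1}$$

Harmonic convexity will be used only through (1).

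For a parameter $q>0$, the potential function is

$$\phi(x,z):=q\log(f(x)-z)-\sum_{i=1}^m\log(-g_i(x)),\qquad x\in\mathcal F^0,\ z\le z^*,$$

with $\log0=-\infty$. Both algorithms start from such a pair $(x^0,z^0)$ and stop once $f(x)-z\le\epsilon$, where $\epsilon>0$. We suppose that $f(x^0)-z^0>\epsilon$, since otherwise no iteration is needed. Let

$$N:=\max_{1\le i\le m}\max_{x\in\mathcal F}(-g_i(x)),\qquad \Gamma:=\phi(x^0,z^0)+q\log(1/\epsilon)+m\log N.$$

**Lemma 2.1. Counting Iterations.** Suppose that every iteration preserves $x\in\mathcal F^0$ and $z\le z^*$, and either lowers $\phi$ by at least $\delta>0$ or achieves $f(x)-z\le\epsilon$. Then the algorithm stops at an $\epsilon$-optimal solution after at most $\lceil\Gamma/\delta\rceil$ iterations.

**Proof.** If the algorithm has not stopped at the $j$th pair $(x^j,z^j)$, then

$$q\log\epsilon-m\log N<\phi(x^j,z^j)\le\phi(x^0,z^0)-j\delta,$$

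so $j<\Gamma/\delta$. On termination, $f(x)-z^*\le f(x)-z\le\epsilon$. □

## 3 Estimates for the Scaling Potential Reduction Method

Fix $x\in\mathcal F^0$ and $z\le z^*$ with $f(x)>z$. Put $s_0:=(f(x)-z)/q$ and $s_i:=-g_i(x)$ for $i\ge1$. The gradient of $\phi$ with respect to $x$ and the scaling matrix of Ref. 6 are

$$\nabla\phi=\sum_{i=0}^m\frac{\nabla g_i(x)}{s_i},\qquad S:=\sum_{i=0}^m\frac{\nabla^2g_i(x)}{s_i}+\sum_{i=1}^m\frac{\nabla g_i(x)\nabla g_i(x)^{\mathrm T}}{s_i^2}.$$

For $v\in\mathcal R^n$, write $\|v\|:=\sqrt{v^{\mathrm T}Sv}$ and, for $i=0,\dots,m$,

$$u_i:=\frac{g_i(x+v)-g_i(x)}{s_i},\qquad a_i:=\frac{\nabla g_i(x)^{\mathrm T}v}{s_i},\qquad b_i:=\frac{v^{\mathrm T}\nabla^2g_i(x)v}{s_i}\ge0.$$

Then

$$\nabla\phi^{\mathrm T}v=\sum_{i=0}^ma_i,\qquad \|v\|^2=\sum_{i=0}^mb_i+\sum_{i=1}^ma_i^2, \tag{2}$$

and (1) reads

$$\frac{b_i}{2k}\le u_i-a_i\le\frac{kb_i}{2}\qquad\text{whenever }x+v\in\mathcal F. \tag{3}$$

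The upper bound in (3) controls the potential near $x$.

**Lemma 3.1. Upper Bound on the Potential.** If $r:=\|v\|\le1/(6k)$, then $x+v\in\mathcal F^0$ and

$$\phi(x+v,z)\le\phi(x,z)+\nabla\phi^{\mathrm T}v+3kr^2.$$

**Proof.** Suppose first that $x+v\in\mathcal F$. The triangle inequality, (3) and (2) give

$$\Big(\sum_{i=1}^mu_i^2\Big)^{1/2}\le\Big(\sum_{i=1}^ma_i^2\Big)^{1/2}+\frac k2\sum_{i=1}^mb_i\le r+\frac k2r^2\le1.1\,r<\frac12. \tag{4}$$

Since $g_i(x+v)=-(1-u_i)s_i$ for $i\ge1$, it follows that $x+v\in\mathcal F^0$. The same reasoning applies to $\tau v$ for every $\tau\in[0,1]$. Thus the segment from $x$ to $x+v$ contains no point of $\mathcal F\setminus\mathcal F^0$, and by continuity it cannot leave $\mathcal F^0$. Our supposition therefore always holds.

Now apply $\log y\le y-1$ to each logarithm, and then use (2), (3) and (4):

$$\begin{aligned}
\phi(x+v,z)-\phi(x,z)&=q\log\Big(1+\frac{u_0}q\Big)+\sum_{i=1}^m\log\frac1{1-u_i}\\
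&\le\sum_{i=0}^mu_i+\sum_{i=1}^m\frac{u_i^2}{1-u_i}\\
&\le\nabla\phi^{\mathrm T}v+\frac k2r^2+2(1.1\,r)^2\ \le\ \nabla\phi^{\mathrm T}v+3kr^2. \qquad\square
\end{aligned}$$

If $\|v\|=0$, the lemma puts $x+tv$ in the bounded set $\mathcal F$ for all real $t$, so $v=0$. Hence $S$ is positive definite, and we may define the search direction and its length by

$$d:=-S^{-1}\nabla\phi,\qquad h:=\|d\|=\sqrt{\nabla\phi^{\mathrm T}S^{-1}\nabla\phi}.$$

**Corollary 3.1. Descent along $d$.** For $t:=1/(6k\max(1,h))$ we have $x+td\in\mathcal F^0$ and

$$\phi(x,z)-\phi(x+td,z)\ge\frac{\min(h,h^2)}{12k}.$$

**Proof.** Lemma 3.1 applies to $v=td$. As $\nabla\phi^{\mathrm T}d=-h^2$, the decrease is at least $th^2(1-3kt)\ge th^2/2$. □

When $h$ is small, the lower bound in (3) gives information about the optimal value.

**Lemma 3.2. Upper Bound on the Optimality Gap.** If $h\le1$, then

$$D:=q\,\frac{f(x)-z^*}{f(x)-z}-m\ \le\ \max(h\sqrt m,\ kh^2).$$

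**Proof.** Take $v=x^*-x$, so that $u_0=-(D+m)$ and $u_i\le1$ for $i\ge1$. Set

$$w_0:=u_0-a_0,\qquad w_i:=1-a_i\quad(i\ge1),\qquad W:=\sum_{i=0}^mw_i.$$

By (3), $w_i\ge b_i/(2k)\ge0$ for all $i$. Hence (2) yields

$$-\nabla\phi^{\mathrm T}v=D+W,\qquad \|v\|^2\le2kW+\sum_{i=1}^m(1-w_i)^2\le m+2kW+W^2.$$

The Cauchy-Schwarz inequality $(\nabla\phi^{\mathrm T}v)^2\le h^2\|v\|^2$ now gives

$$D^2+2DW+W^2\le h^2m+2kh^2W+h^2W^2.$$

Suppose that $D$ exceeded both $h\sqrt m$ and $kh^2$. Then each term on the left would be at least the corresponding term on the right, and the first would be strictly larger. This is a contradiction. □

## 4 Iteration Bounds

The two algorithms below are Algorithms 3.1 and 3.2 of Ref. 6. In both, a *line search* replaces $x$ by a minimizer of $\phi(\cdot,z)$ on $\{x+td\mid t\ge0\}\cap\mathcal F^0$.

A convention is needed when no minimizer exists. In that case some minimizing sequence converges to a point of $\mathcal F\setminus\mathcal F^0$. The barrier term tends to $+\infty$ along this sequence, which forces $f-z\to0$. The search is then understood to return a point of the sequence with $f-z\le\epsilon$.

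**Algorithm 4.1. Known Optimal Value.** The input is $x^0\in\mathcal F^0$, $z^*$ and $\epsilon$.

- **Step 0** Put $q=m+\sqrt m$, $x=x^0$ and $z=z^0=z^*$.
- **Step 1** Stop if $f(x)-z\le\epsilon$.
- **Step 2** Compute $d$, perform a line search, and go to Step 1.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, Algorithm 4.1 stops at an $\epsilon$-optimal solution of (CP) after at most

$$\big\lceil12\max(k,\,k^2/\sqrt m)\,\Gamma\big\rceil$$

iterations, where $\Gamma=\phi(x^0,z^*)+(m+\sqrt m)\log(1/\epsilon)+m\log N$.

**Proof.** Here $D=q-m=\sqrt m$. If $h<1$, then $h\sqrt m<D$, so Lemma 3.2 forces $kh^2\ge\sqrt m$. Thus $\min(h,h^2)\ge\min(1,\sqrt m/k)$ at every iteration. By Corollary 3.1, Lemma 2.1 applies with $\delta=\min(1,\sqrt m/k)/(12k)$. □

When the optimal value is not given, a small $h$ is used to raise the lower bound $z$.

**Algorithm 4.2. Known Harmonic Constant.** The input is $x^0\in\mathcal F^0$, $z^0\le z^*$, $k$ and $\epsilon$.

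- **Step 0** Put $q=m+\sqrt m+k$, $\sigma=\sqrt m+k-1$, $x=x^0$ and $z=z^0$.
- **Step 1** Stop if $f(x)-z\le\epsilon$.
- **Step 2** Compute $d$ and $h$. If $h^2\ge1/2$, perform a line search. Otherwise replace $z$ by
$$z':=f(x)-\frac{m+h\sigma}{q}\,(f(x)-z).$$
Go to Step 1.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, Algorithm 4.2 stops at an $\epsilon$-optimal solution of (CP) after at most

$$\lceil24k\,\Gamma\rceil$$

iterations, where $\Gamma=\phi(x^0,z^0)+(m+\sqrt m+k)\log(1/\epsilon)+m\log N$.

**Proof.** If $h^2\ge1/2$, Corollary 3.1 provides a decrease of at least $1/(24k)$ along $d$.

Let $h^2<1/2$. Since $\sigma\ge\max(\sqrt m,k)$, Lemma 3.2 gives $D\le h\sigma$, which is equivalent to $z'\le z^*$. Moreover, because $q=m+\sigma+1$,

$$\phi(x,z')-\phi(x,z)=q\log\frac{m+h\sigma}q\le m+h\sigma-q\le-1.$$

Hence Lemma 2.1 applies with $\delta=1/(24k)$. □

**Remark 4.1.** The quantity $\Gamma$ is the one in Lemma 3.1 of Ref. 6. The bounds quoted in Section 1 are obtained there from $\mathcal O(k^2\Gamma)$ and $\mathcal O(k\Gamma)$ by inserting $q=\mathcal O(m)$ and $q=\mathcal O(m+k)$, respectively. Theorems 4.1 and 4.2 therefore contain both bounds, and with them the linear objective cases, Theorems 3.1 and 3.2 of Ref. 6. The first bound is improved by a factor of order $\min(k,\sqrt m)$. In particular, if $k\le\sqrt m$, then Algorithm 4.1 needs at most $\lceil12k\Gamma\rceil$ iterations, although it does not know $k$.

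**Remark 4.2.** Exact line searches are not essential. The proofs allow any new point of $\mathcal F^0$ whose potential is no larger than that of the point $x+td$ in Corollary 3.1.

## 5 Conclusions

Both iteration bounds follow from the Taylor inequality (1), the inequality $\log y\le y-1$ and the Cauchy-Schwarz inequality.

Lemma 3.1 and its corollary do the work of six lemmas of Ref. 6. These are the $\rho$-feasibility lemma (Lemma 2.1 there), the two bounds on the Hessian of the potential along the ray (Lemmas 3.2 and 4.1), the limit on the improvement of the objective (Lemma 4.2), and the two descent lemmas (Lemmas 3.3 and 4.3). The Hessian bounds and the limit on the improvement have no counterpart here, and the linear objective case needs no preliminary treatment.

Ref. 6 also bounds $m+2kW+W^2$ by two different perfect squares, one for each algorithm. Our Lemma 3.2 leaves this quadratic as it is and compares coefficients. The resulting inequality covers both algorithms and accounts for the sharper bound in Theorem 4.1.
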